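\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{No Width Is Enough: Small Initialization Can Defeat\\ Over-parametrized Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On orthogonal tensors, over-parametrized gradient methods with small initialization find the ground truth components one after another. On other tensors, learned components can split, and the outcome of training has been unclear. We prove that training can fail at every width. We construct one fourth-order tensor, with positive weights and linearly independent components, on which gradient flow with $m$ components and sufficiently small random initialization converges to a spurious local minimum with probability $1-e^{-\Omega(m)}$. The limiting tensor is the same for all $m$. We also find an open set of tensors with linearly independent components that have, at all large widths, spurious local minima that are strictly stable under splitting. Orthogonal tensors have no such minima.
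\end{abstract}

\section{Introduction}

Two ideas are commonly used to explain why gradient methods learn features. Large width should remove bad local minima from the path of the algorithm, and small initialization should make the algorithm build its solution greedily. Tensor decomposition is a clean test of both. Given
\[
T^*=\sum_{i=1}^r a_i u_i^{\otimes 4},\qquad a_i>0,\quad u_i\in\R^d,
\]
we train a matrix $W$ with columns $w_1,\dots,w_m$ by
\begin{equation}\label{eq:gf}
\dot W=-\nabla L(W),\qquad L=\tfrac12\|T-T^*\|_F^2,\qquad T=\sum_{j=1}^m \frac{w_j^{\otimes 4}}{\|w_j\|^2}.
\end{equation}
This is also the population loss of a two-layer teacher--student network with Gaussian inputs and the fourth Hermite polynomial as activation.

Ge, Ren, Wang and Zhou \cite{ge} proved that a modified form of \eqref{eq:gf} fits orthogonal tensors by deflation. In experiments on non-orthogonal tensors they saw aligned components split apart, so that the trajectory left the path of greedy low-rank learning \cite{li}. They left the general case open. The loss in those experiments still went to zero, which suggests that splitting changes the route but not the outcome. The weakest version of this hope is the following.
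\begin{quote}
If the $u_i$ are linearly independent, does gradient flow from vanishing random initialization fit $T^*$ once $m$ is large enough, where ``large enough'' may depend on $T^*$ in any way?
\end{quote}

We show that the answer is no (Theorem~\ref{thm:main}). For a single such tensor, the probability of \emph{failure} tends to one exponentially fast in $m$.

The instance is easy for other methods. Simultaneous diagonalization recovers linearly independent components \cite{lra}. Greedy learning also succeeds. Suppose that each round adds the best positive rank-one approximation of $R=T^*-T$, and then re-optimizes so that $\ip RT=0$. Since $\|R\|_F^2=\ip R{T^*}\le(\sum_i a_i)\max_{\|\theta\|=1}R(\theta^{\otimes4})$ for unit $u_i$, the loss after $k$ rounds is $O(1/k)$. So gradient flow and greedy learning can differ in their final answer, at arbitrarily large width.

\subsection{Our approach and technique}

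A wide model with small initialization collapses into finitely many clusters. Each cluster contains many components and can therefore split. To stop such a model we need a spurious minimum at which no split helps, which we call a \emph{trap}. We also need the flow to reach it.

\paragraph{Lifting a trap} We start from a trap in $\R^{11}$ for a tensor with $66$ components, indexed by the Steiner system $S(5,6,12)$. We make these components independent by adding $55$ small coordinates. The model must match the moments that are linear in the new coordinates, and doing so forces it to overshoot the quadratic ones. The overshoot makes splitting unprofitable in every new direction. We call the resulting tensor the \emph{core}.

\paragraph{Guiding the flow} We add a much larger \emph{guide} tensor, whose local maxima collect all randomly initialized components. Those at the high maxima grow and fit the guide. Those at the low maxima stay small and are released afterwards, from positions that lead into the trap. All ground truth components remain jointly independent.

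\paragraph{Estimates that do not depend on the width} We compare the true flow with a symmetric flow that has one component per cluster. The comparison lasts for a time of order $\log(1/\delta)$, where $\delta$ is the initialization scale. Nevertheless the error grows only by a factor independent of $m$ and $\delta$.

\subsection{Related works}

\paragraph{Over-parametrized tensor decomposition} Ren et al.\ \cite{ren} obtained deflation for orthogonal teachers in high dimension without the modifications in \cite{ge}. Wang et al.\ \cite{wang} fit general low-rank tensors using re-initialization. They also give bad local minima at all large widths, for a target with signed and linearly dependent components, but do not show that random initialization reaches them. Zimmermann et al.\ \cite{zim} give a spurious minimum that persists at all widths for a ReLU teacher. Symmetry has been used to find critical points of tensor losses in \cite{arj}.

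\paragraph{Mean-field analysis and early alignment} For smooth two-homogeneous models, Chizat and Bach \cite{cb} show that a convergent infinite-width flow from a spherical initialization reaches a global minimum. That limit fixes $m\delta^2$, whereas we send $\delta\to0$ first. The resulting alignment was described in \cite{mae}. The closest negative result is due to Boursier and Flammarion \cite{bf}, who show that alignment makes ReLU networks of any width fail on three data points. Their mechanism uses the non-differentiability of ReLU, and it persists in the mean-field limit. Our activation is a polynomial, and our target has a decomposition that can be computed by linear algebra.

\paragraph{Greedy learning and splitting} Greedy descriptions of small initialization appear in \cite{li,razin,kunin,yar}. The second-order test for splitting a neuron goes back to \cite{fa,liu}; see also \cite{ding}. For two ReLU neurons, collapse followed by splitting leads to the global minimum \cite{llww}. Our guide uses an observation from \cite{sim}: the mean of sufficiently correlated equiangular vectors is a local optimum of the correlation.

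\subsection{Outline}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:trap} introduces traps, and Section~\ref{sec:con} defines the tensor. Section~\ref{sec:main} states the theorems and the main lemmas. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations} Norms of tensors are Frobenius norms. We view a symmetric tensor as a multilinear form, and abbreviate $R(\theta,\theta,x,x)$ to $R(\theta^2,x^2)$ and $R(\theta^4)$ to $R(\theta)$. For a linear map $\pi$, the tensor $R\circ\pi$ is given by $x\mapsto R(\pi x)$. Gradients, Hessians and local maxima of a tensor refer to its restriction to the unit sphere. The Hessian at $\theta$ is $12R(\theta^2,x^2)-4R(\theta)\|x\|^2$ for $x\perp\theta$. A maximum is \emph{nondegenerate} if this form is negative definite.

\paragraph{Problem setup} A component has \emph{mass} $c_j=\|w_j\|^2$ and \emph{direction} $\theta_j=w_j/\|w_j\|$. With $R=T^*-T$, the flow is
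\begin{equation}\label{eq:polar}
\dot\theta_j=4\big(R(\theta_j^3,\cdot)-R(\theta_j)\theta_j\big),\qquad \dot c_j=4c_jR(\theta_j).
\end{equation}
For a fixed tensor $R$, the first equation is gradient ascent on the sphere, which we call the \emph{power flow} of $R$. Components with a common direction keep their mass ratios and behave like one component. We use two standard facts.
\begin{itemize}
\item[(F1)] For the gradient flow of a real analytic function, a trajectory that stays in a compact set converges to a critical point, and every local minimum is Lyapunov stable. All critical points near a given one have the same value \cite{loj,ak}.
\item[(F2)] For gradient ascent on the sphere, the starting points that converge to a critical point with a positive Hessian eigenvalue form a null set. This follows from the center-stable manifold theorem \cite{shub}.
\end{itemize}

\section{Splitting and traps}\label{sec:trap}

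At a critical point with nonzero columns we have $R(\theta_j^3,\cdot)=0$. Split component $j$ into halves with directions proportional to $\theta_j\pm sx$, where $x\perp\theta_j$. The loss changes by $-6c_js^2R(\theta_j^2,x^2)+O(s^4)$. If $x$ is orthogonal to all components, then
\begin{equation}\label{eq:span}
R(\theta_j^2,x^2)=\sum_i a_i\ip{u_i}{\theta_j}^2\ip{u_i}{x}^2\ \ge\ 0 .
\end{equation}
This vanishes along the deflation path of an orthogonal tensor. For a correlated target it is typically positive, so the split lowers the loss. We need a point where no such move helps.

\begin{definition}
A matrix $W$ with nonzero columns is a \emph{trap} if $R\neq0$ and every $\theta_j$ is a local maximum of $R$ with $R(\theta_j)=0$. The trap is \emph{strict} if these maxima are nondegenerate.
\end{definition}

Dividing a mass among copies of its direction turns a trap into a trap of any larger width.

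\begin{lemma}\label{lem:trap}
A trap $W$ is a local minimum of $L$. Every flow started sufficiently near $W$ converges to a trap with the same tensor $T$.
\end{lemma}
\begin{proof}
Since $\ip RT=0$, we have $L(W')-L(W)=\frac12\|T'-T\|^2-\sum_jc_j'R(\theta_j')$. Both terms are nonnegative near $W$. By (F1), a flow started nearby converges to a nearby $W'$ with the same loss. Hence $T'=T$ and $R(\theta'_j)=0$, while $R\le0$ around $\theta_j'$.
\end{proof}

\begin{prop}\label{prop:orth}
An orthogonal tensor has no traps.
\end{prop}
\begin{proof}
Take coordinates in which $T^*$ is diagonal. Let $P$ project onto coordinate $i$, and let $P'=I-P$. At a trap,
$R(\theta_j^2,P\theta_j,P'\theta_j)=-R(\theta_j^2,(P\theta_j)^2)\ge0$.
The tensor $T^*$ contributes zero to the left side. Summing with weights $c_j$ gives $\sum_{k,l}\sum_{i'\ne i}T_{klii'}^2\le0$. In particular $T_{ii'ii'}=0$ for $i\ne i'$, so each $\theta_j$ lies on a coordinate axis. Then $R$ is the part of $T^*$ on the unvisited axes. It is nonnegative everywhere and nonpositive on an open set, so $R=0$.
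\end{proof}

\section{Our construction}\label{sec:con}

\paragraph{The core} The Steiner system $S(5,6,12)$ consists of $132$ six-element subsets of $[12]$, called \emph{hexads}. Each five-set $A$ lies in exactly one hexad $H_A$, and the complement of a hexad is a hexad. The automorphism group $\Gamma=M_{12}$ is sharply $5$-transitive \cite{cvl}. In $Z=\mathbf 1^\perp\subset\R^{12}$ define the unit vectors
\[
h_H=\frac{\mathbf 1_H-\frac12\mathbf 1}{\sqrt3},\qquad f_A=\frac{\mathbf 1_A-\frac5{12}\mathbf 1}{\sqrt{35/12}} .
\]
Call a function $y$ on hexads \emph{odd} if $y(H^c)=-y(H)$, and put $\|y\|^2=\frac12\sum_Hy(H)^2$. Odd functions form a space of dimension $66$, which contains the $11$-dimensional space of linear functions $H\mapsto\ip{h_H}z$. Let $Y$ be the orthogonal complement of the linear functions. Define $\xi_H\in Y$ by $\ip{\xi_H}y=y(H)$ for $y\in Y$. For a small $\eta>0$, the core is
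\[
Q=\E_H\,(h_H,\eta\xi_H)^{\otimes4}\qquad\text{on } Z\oplus Y\cong\R^{66}.
\]
Complementary hexads give the same term. The $66$ distinct components are linearly independent, because every odd function has the form $\ip{h_H}z+\eta y(H)$.

Fix a five-set $A_0$, with stabilizer $\Gamma_0$. A vector $v$ fixed by $\Gamma_0$ has an orbit $(v_A)$ indexed by the $792$ five-sets. If the target is $\Gamma$-invariant and $T=c\,\E_A\theta_A^{\otimes4}$, the flow preserves this form and $(c,\theta)$ obeys \eqref{eq:polar}. We call this the \emph{symmetric flow}.

\begin{prop}[The core]\label{prop:core}
For every sufficiently small $\eta>0$ there are unit vectors $\theta^\circ,\theta^\star$ fixed by $\Gamma_0$, and a number $c^\star>0$, with the following properties.
\begin{enumerate}
\item[(a)] $\theta^\circ$ is a nondegenerate local maximum of $Q$, and the power flow of $Q$ from $\theta^\star$ converges to it.
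\item[(b)] The trajectory of the symmetric flow for $Q$ that leaves $(0,\theta^\circ)$ with positive mass converges to $(c^\star,\theta^\star)$.
\item[(c)] The $792$ components of $Q^\star=c^\star\E_A(\theta^\star_A)^{\otimes4}$ form a strict trap for $Q$.
\end{enumerate}
\end{prop}

Fix such an $\eta$ and write $R^\star=Q-Q^\star$. By (c) and \eqref{eq:span}, the vectors $\theta_A^\star$ span $\R^{66}$.

\paragraph{The guide} Let $n$ be large, $\rho=4/(n-1)$ and $\gamma=\sqrt{5/n}$. Take $792$ mutually orthogonal copies of $\R^n$, called \emph{blocks} and indexed by five-sets. Let $V_G$ be their sum. In block $A$ choose a basis of unit vectors $g_{A,1},\dots,g_{A,n}$ with pairwise inner products $\rho$. Its \emph{center} $e_A=\sum_ig_{A,i}/\sqrt{5n}$ is a unit vector with $\ip{g_{A,i}}{e_A}=\gamma$. Writing $\alpha=(A,i)$, the guide is $G=\sum_\alpha g_\alpha^{\otimes4}$.

\paragraph{The target} Let $V'=\R^{66}$ and $\omega=1/30$, so that $792\,\omega^2<1$. Define $\pi:V_G\oplus V'\to\R^{66}$ by
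\[
\pi(v,v')=\omega\sum_A\ip{e_A}v\,\theta_A^\star+\Big(I-\omega^2\sum_A\theta_A^\star\theta_A^{\star\top}\Big)^{1/2}v' .
\]
Then $\pi\pi^\top=I$, and $\pi$ is invertible on $V'$. For a small $\eps>0$, put
\begin{equation}\label{eq:target}
T^*=G+\eps\,Q\circ\pi,\qquad T^\flat=G+\eps\,Q^\star\circ\pi .
\end{equation}
The $r=792n+66$ components of $T^*$ are linearly independent: the $g_\alpha$ form a basis of $V_G$, and the vectors $\pi^\top(h_H,\eta\xi_H)$ have independent projections onto $V'$. The tensor $T^*$ is invariant under $\Gamma\times S_n$. For $d>r$ we extend it, and $\pi$, by zero.

Let $W^\flat$ consist of the directions $g_\alpha$ with mass $1$ and the directions $\pi^\top\theta_A^\star$ with mass $\eps c^\star/792$. Its tensor is $T^\flat$ and its residual is $\eps R^\star\circ\pi$. The map $\pi$ sends each of its directions to a positive multiple of some $\theta^\star_A$. Hence $W^\flat$ is a trap.

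\section{Main theorem and proof sketch}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix a sufficiently large $n$ and then a sufficiently small $\eps>0$. The tensor $T^*$ in \eqref{eq:target} has positive weights and linearly independent components, and for every $d\ge r$ there are $c_1,c_2>0$ such that the following holds for every $m$.

Draw $\theta_1(0),\dots,\theta_m(0)$ independently and uniformly from $\mathbb S^{d-1}$. With probability at least $1-c_1e^{-c_2m}$ there is $\delta_0>0$ such that, for all $0<\delta<\delta_0$, the flow \eqref{eq:gf} from $w_j(0)=\delta\theta_j(0)$ converges to a local minimum with
\[
T=T^\flat\neq T^* .
\]
\end{theorem}

In particular, with $L^\flat=\frac12\eps^2\|R^\star\|^2>0$,
\[
\lim_{m\to\infty}\ \liminf_{\delta\to0}\ \Pr\Big[\inf_{t\ge0}L(W(t))=L^\flat\Big]=1 .
\]
The limit contains none of the $66$ ground truth directions of the core. Indeed the residual vanishes at every learned direction, whereas $R^\star(h_H,\eta\xi_H)=\ip{R^\star}Q=\|R^\star\|^2>0$ by symmetry.

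The existence of traps does not depend on symmetry.

\begin{theorem}\label{thm:open}
There is a nonempty open set of bases $(u_1,\dots,u_{66})$ of $\R^{66}$ for which $\sum_iu_i^{\otimes4}$ has a strict trap at every width $m\ge792$.
\end{theorem}

\subsection{Alignment}

At first $R\approx T^*$, so every direction follows the power flow of $T^*$. The next lemma lists its possible destinations. None is near the core.

\begin{lemma}\label{lem:max}
Up to sign, $T^*$ has exactly $792(n+1)$ critical points with positive value and negative semidefinite Hessian. All are nondegenerate maxima. As $\eps\to0$, one tends to each $g_\alpha$ and one tends to each $e_A$.
\end{lemma}

We call the maxima near the $g_\alpha$, and the components they attract, \emph{early}. The others are \emph{late}. Their values are close to $1$ and $25/n$ respectively.

\subsection{The reference flow}

The \emph{reference flow} has one component starting at each of these maxima. Its initial masses are $k_1\delta^2$ for early components and $k_2\delta^2$ for late ones, where $k_1,k_2>0$. We mark its variables with a bar.

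In Phase 1 all masses are small. In Phase 2 the early components fit $G$, and the late directions then move to $\pi^\top\theta_A^\circ$. In Phase 3 the late masses grow on a long plateau. In Phase 4 they enter the trap.

From here on, $O(\cdot)$ hides constants that depend only on the core. The positive constants $\beta$ and $\Lambda$ may also depend on $n,\eps,d$ and the neighborhood $\mathcal N$ below, but never on $m,k_1,k_2$ or $\delta$. A reference component is \emph{waiting} if, at its direction, $\bar R\ge\beta$ and the Hessian of $\bar R$ is at most $-\beta I$.

\begin{lemma}[Main lemma for the reference flow]\label{lem:ref}
Let $\mathcal N$ be a neighborhood of $W^\flat$. For sufficiently small $\delta$, the reference flow has masses at most $2$ and lies in $\mathcal N$ at the end of four consecutive phases with the following properties.
\begin{enumerate}
\item Phase 1 lasts at least $0.4\log(1/\delta)$. All components are waiting, and the Hessian at early components is at most $-3.5I$.
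\item Phases 2 and 4 last at most $\Lambda$.
\item Phase 3 lasts $O(\eps^{-1}\log(1/\delta))$. Late components are waiting. Early components are within $O(\eps)$ of mass $1$ and direction $g_\alpha$, and the Hessian there has operator norm $O(\eps/n)$.
\end{enumerate}
\end{lemma}

\subsection{From the reference flow to arbitrary width}

For large $m$, the law of large numbers gives nearly equal total masses to clusters related by symmetry. We show that this small error is amplified only by a bounded factor. The remaining danger is that an early cluster splits during the plateau. By Lemma~\ref{lem:ref}, its diameter shrinks by a factor $\delta^{1.2}$ in Phase 1 and grows by at most $\delta^{-O(1/n)}$ in Phase 3. So every cluster reaches the trap intact, and Lemma~\ref{lem:trap} keeps it there.

\section{Conclusion}

Vanishing initialization and unlimited over-parametrization do not suffice to decompose tensors with linearly independent components. A guarantee for all such tensors must keep the initialization from being too small relative to the width, or change the algorithm, for example by the re-initialization used in \cite{ge,wang}.

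Our result concerns the worst case. The tensor in Theorem~\ref{thm:main} is highly symmetric and poorly conditioned, and we do not quantify $n$, $\eps$, $\eta$ or $\delta_0$. Theorem~\ref{thm:open} shows that traps exist on an open set of targets. Whether small random initialization reaches them on an open set of targets remains open.

\begin{thebibliography}{99}\small
\bibitem{ak} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 2006.
\bibitem{arj} Y. Arjevani and G. Vinograd. Symmetry \& critical points for symmetric tensor decomposition problems. arXiv:2306.07886.
\bibitem{bf} E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 2025.
\bibitem{cvl} P. Cameron and J. van Lint. \emph{Designs, Graphs, Codes and their Links}. Cambridge, 1991.
\bibitem{cb} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
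\bibitem{ding} T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.
\bibitem{dunkl} C. Dunkl. An addition theorem for Hahn polynomials: the spherical functions. \emph{SIAM J. Math. Anal.}, 1978.
\bibitem{fa} K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 2000.
\bibitem{ge} R. Ge, Y. Ren, X. Wang and M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. \emph{NeurIPS}, 2021.
\bibitem{kunin} D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. \emph{NeurIPS}, 2025.
\bibitem{lra} S. Leurgans, R. Ross and R. Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.}, 1993.
\bibitem{llww} B. Li, M. Li, D. Wu and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118.
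\bibitem{li} Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. \emph{ICLR}, 2021.
\bibitem{liu} Q. Liu, L. Wu and D. Wang. Splitting steepest descent for growing neural architectures. \emph{NeurIPS}, 2019.
\bibitem{loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria}, Bologna, 1984.
\bibitem{mae} H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
\bibitem{razin} N. Razin, A. Maman and N. Cohen. Implicit regularization in tensor factorization. \emph{ICML}, 2021.
\bibitem{ren} Y. Ren, E. Nichani, D. Wu and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
\bibitem{shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{sim} B. \c{S}im\c{s}ek, A. Bendjeddou and D. Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. \emph{AISTATS}, 2025.
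\bibitem{wang} X. Wang, C. Wu, J. D. Lee, T. Ma and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. \emph{NeurIPS}, 2020.
\bibitem{yar} D. Yarotsky, E. Golikov and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
\bibitem{zim} J. P. Zimmermann, A. Balakin, M. Grillo and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.
\end{thebibliography}

\appendix
\section*{Overview of Supplementary Materials}

Appendix~\ref{app:core} proves Proposition~\ref{prop:core}. Appendix~\ref{app:max} proves Lemma~\ref{lem:max}, Appendix~\ref{app:ref} proves Lemma~\ref{lem:ref}, and Appendix~\ref{app:main} proves the theorems. The parameters are chosen in the order $\eta,n,\eps$, all before $m$ and $\delta$. Differential inequalities for norms and maxima refer to upper right derivatives.

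\section{Proofs for Proposition~\ref{prop:core}}\label{app:core}

Write $f=f_{A_0}$. In this appendix, constants do not depend on $\eta$. We use the following remark twice. If $T=\E_Av_A^{\otimes4}$, the second derivative of the loss in a direction $x$ fixed by $\Gamma_0$ is $\|\partial_xT\|^2-12R(v^2,x^2)$. At a strict trap this is positive for all $x\ne0$. Thus a strict trap is a nondegenerate minimum of the symmetric loss.

\subsection{A trap in eleven dimensions}\label{sec:base}

Let $T_h=\E_Hh_H^{\otimes4}$ and $T_f=\E_Af_A^{\otimes4}$. Both are $S_{12}$-invariant, because the hexads form a $5$-design. So both are combinations of $\|z\|^4$ and $P(z)=\sum_iz_i^4$. We have $P(h_H)=1/12<13/140=P(f)$. The point $f$ is a nondegenerate local minimum of $P$, since $3\min_if_i^2=75/420>P(f)$.

There are $1,15,50$ hexads meeting $A_0$ in $5,4,3$ points, and $45$ hexads meeting a given hexad in four points. For $s=|A\cap A_0|$ put $\lambda=12s-25$, so that $\ip f{f_A}=\lambda/35$. Then
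\[
T_h(h_H)=\frac{14/9}{66},\qquad T_h(f)=\frac{54/35}{66},\qquad
T_f(f)=\frac{\sum_s\binom5s\binom7{5-s}\lambda^4}{792\cdot35^4}=\frac{27571320}{792\cdot 35^4}.
\]
It follows that
\[
1<c_0:=\frac{T_h(f)}{T_f(f)}=\frac{27783000}{27571320}<\frac{245}{243}=\frac{T_h(h_H)}{T_h(f)} .
\]
Since $T_f(h_H)=T_h(f)$, both $T_h$ and $T_h-c_0T_f$ are larger at $h_H$ than at $f$. Both therefore have a negative coefficient of $P$, and both have a nondegenerate local maximum at $f$. The second vanishes at $f$. So $c_0T_f$ is a strict trap for $T_h$ in $Z$.

\subsection{Functions on five-sets}

A function $\varphi$ on $l$-subsets of $[12]$ is \emph{harmonic of degree $l$} if it sums to zero over the $l$-sets containing any given $(l-1)$-set. Extend it to $k$-sets by $\varphi^{(k)}(S)=\sum_{J\subset S}\varphi(J)$. We use the following classical facts, for $l\le k\le6$ \cite{dunkl}.
\begin{itemize}
\item $\varphi^{(k)}$ is orthogonal to polynomials of degree less than $l$ in $\mathbf 1_S$. Also $\sum_{S\supset J}\varphi^{(k)}(S)=\binom{12-2l}{k-l}\varphi(J)$, so $\|\varphi^{(k)}\|^2=\binom{12-2l}{k-l}\|\varphi\|^2$.
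\item Under the stabilizer $S_5\times S_7$ of $A_0$, the harmonic functions of degree $l$ split into inequivalent irreducible \emph{types} $(i,j)$. On $k$-sets, type $(i,j)$ is spanned by the functions $\Pi\cdot P_l(s)$. Here $s=|S\cap A_0|$, and $\Pi$ is a product of coordinate differences over disjoint pairs, $i$ inside $A_0$ and $j$ outside. The polynomial $P_l$ has degree $l-i-j$ and is orthogonal to lower degrees for the weights
\begin{equation}\label{eq:hahn}
\binom{5-2i}{s-i}\binom{7-2j}{k-j-s}.
\end{equation}
The type is absent if these weights have at most $l-i-j$ support points.
\end{itemize}

For $y\in Y$ and $S\subset[12]$ let $\nu_j(S)=\sum_{|H\cap S|=j}y(H)$. Define $\varphi(J)=\nu_3(J)$ on triples, and on five-sets define
\[
N_y(A)=\nu_4(A),\qquad F_y(A)=5y(H_A)+N_y(A).
\]

\begin{lemma}\label{lem:harm}
$\varphi$ is harmonic of degree $3$, and $N_y$ is harmonic of degree $5$. Moreover
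\[
F_y=\varphi^{(5)},\qquad \varphi^{(6)}(H)=8y(H),\qquad \|F_y\|^2=240\|y\|^2,\qquad \|N_y\|^2=60\|y\|^2 .
\]
\end{lemma}
\begin{proof}
Oddness gives $\nu_j=-\nu_{|S|-j}$, and orthogonality to linear functions gives $\sum_jj\nu_j=0$. Hence $\nu_2=0$ on pairs, $\nu_3=-2\nu_4$ on four-sets, and $\nu_4=-3y$ on hexads.

The first identity shows that $\varphi$ is harmonic. For a four-set $I$, the second gives
\[
\sum_{A\supset I}N_y(A)=6\nu_4(I)+3\nu_3(I)=0,\qquad \sum_{J\subset I}\varphi(J)=4\nu_4(I)+\nu_3(I)=2\nu_4(I).
\]
So $N_y$ is harmonic and $F_y(A)=\sum_{I\subset A}\nu_4(I)=\varphi^{(5)}(A)$. The third gives $\varphi^{(6)}(H)=20y(H)+4\nu_4(H)=8y(H)$. Thus $\|\varphi\|^2=\sum_Hy(H)\varphi^{(6)}(H)=16\|y\|^2$ and $\|F_y\|^2=15\|\varphi\|^2$. Finally, $F_y\perp N_y$ and $\|F_y-N_y\|^2=300\|y\|^2$.
\end{proof}

Write $H_0=H_{A_0}=A_0\cup\{\infty\}$. The hexads meeting $A_0$ in at least three points form four $\Gamma_0$-orbits. They are $H_0$, the $15$ meeting $A_0$ in four points, and the $30$ and $20$ meeting it in three points that do and do not contain $\infty$. Let $Y_0\subset Y$ be the subspace fixed by $\Gamma_0$. The four values of $y\in Y_0$ satisfy $5y_0+45y_1+30y_2+20y_3=0$ and $3y_0+15y_1+30y_2=0$. So $Y_0$ has coordinates $(a,b)$ given by
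\[
(y_0,y_1,y_2,y_3)=(10a,\ 2b,\ -a-b,\ -a-3b),\qquad \|y\|^2=150a^2+180ab+270b^2 .
\]
The functionals $F_y(A_0)=50a+30b$ and $N_y(A_0)=30b$ are represented by $(1/3,0)$ and $(-3,5)/36$. Hence each $x\in Y_0$ also has coordinates $(p,q)$ such that
\begin{equation}\label{eq:pq}
\ip{x_A}y=pF_y(A)+qN_y(A)\qquad\text{for all $A$ and all }y\in Y .
\end{equation}

\subsection{The model overshoots in every new direction}

Write a symmetric state as $T=c\,\E_A(z_A,\eta x_A)^{\otimes4}$, with $\|z\|=1$ and $x\in Y_0$. Here $c$ is the mass divided by $(1+\eta^2\|x\|^2)^2$. Define
\begin{equation}\label{eq:Rk}
R_k=\E_Hh_H^{\otimes(4-k)}\otimes\xi_H^{\otimes k}-c\,\E_Az_A^{\otimes(4-k)}\otimes x_A^{\otimes k},
\qquad \|R\|^2=\sum_{k=0}^4\binom4k\eta^{2k}\|R_k\|^2 .
\end{equation}
Let $M=\E_Hh_H^{\otimes3}\otimes\xi_H$, and for $v\in Z$ let $\varphi[v]=\sum_J\varphi(J)\prod_{i\in J}v_i$. Lemma~\ref{lem:harm} gives
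\[
M(v^3,y)=\frac{6\,\varphi[v]}{132\cdot3^{3/2}},\qquad
\E_A\ip{f_A}v^3\ip{x_A}y=\frac{6\cdot15\,p\,\varphi[v]}{792\,(35/12)^{3/2}} .
\]
Consequently, at $z=f$,
\begin{equation}\label{eq:R1}
R_1=\Big(1-\frac{cp}{c_0p_0}\Big)M,\qquad\text{where } c_0p_0=\frac{35^{3/2}}{540}.
\end{equation}
Harmonicity makes $\varphi[v]$ invariant under adding constants to $v$. So $M(f^3,y)$ is a positive multiple of $F_y(A_0)$. We also record that
\[
K:=c_0p_0^2\in(0.145,\,0.146).
\]

At $z=f$, $c=c_0$, $p=p_0$ and $q=\tau p_0$, put $\mathcal E(\tau)=\|R_2\|^2$ and $S_\tau(y,y')=-R_2(f^2,y,y')$. Explicitly,
\begin{equation}\label{eq:S}
792\cdot35^2\,S_\tau(y,y)=K\sum_A\lambda^2(F_y+\tau N_y)^2-420\sum_{H:\,|H\cap A_0|\ge3}\big(2|H\cap A_0|-5\big)^2y(H)^2 ,
\end{equation}
where $\lambda^2=625,169,1,121,529,1225$ for $s=0,\dots,5$.

\begin{lemma}\label{lem:over}
$S_\tau$ is positive definite on $Y$ for $|\tau|\le1/4$. Moreover $\mathcal E'(0)<0<\mathcal E'(1/4)$.
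\end{lemma}
\begin{proof}
The form is $\Gamma_0$-invariant, so we may treat $Y_0^\perp$ and $Y_0$ separately. We drop the subscript $y$.

\paragraph{Part 1: $y\perp Y_0$.} Here $y(H_0)=0$, and $F$ has no part of type $(0,0)$. Let $F_{ij},N_{ij}$ be the parts of type $(i,j)$. Multiplication by a function of $s$ commutes with $S_5\times S_7$, so it does not couple different types. We have
\[
\ip{F_{ij}}{\lambda^2F_{ij}}=B_{ij}\|F_{ij}\|^2,\qquad |\ip{F_{ij}}{\lambda^2N_{ij}}|\le|X_{ij}|\,\|F_{ij}\|\,\|N_{ij}\| .
\]
Here $B=\ip{P_3}{\lambda^2P_3}/\|P_3\|^2$ and $X=\ip{P_3}{\lambda^2P_5}/(\|P_3\|\|P_5\|)$, computed with the weights \eqref{eq:hahn} for $k=5$. Let $\mu_{ij}$ be the fraction of $\|P_3\|^2$ at $s=4$ when $k=6$. Up to scaling, the data are as follows.
\begin{center}\small
\begin{tabular}{cccccccc}\toprule
type & $s$ & weights & $P_3$ & $P_5$ & $B$ & $X^2\le$ & $\mu$\\\midrule
$(1,0)$&1--4&$5,15,9,1$&$2,-1,0,5$&absent&277&0&$5/12$\\
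$(0,1)$&0--4&$1,10,20,10,1$&$10,1,-2,1,10$&$10,-4,3,-4,10$&394.6&51200&$49/180$\\
$(1,1)$&1--4&$10,30,15,1$&$-9,-1,7,15$&$1,-1,2,-10$&191.6&13272&$3/10$\\
$(0,2)$&0--3&$1,15,30,10$&$15,7,-1,-9$&$-10,2,-1,1$&201.6&13272&$3/10$\\
$(1,2)$&1--3&$1,3,1$&$1,1,1$&$3,-2,3$&58.6&4977&$1/20$\\
$(2,0)$&2--3&$5,3$&$3,-5$&absent&76&0&0\\
$(2,1)$&2--3&$2,1$&$1,1$&absent&41&0&0\\
$(0,3)$&1--2&$1,2$&$1,1$&absent&57&0&0\\\bottomrule
\end{tabular}
\end{center}
For $k=6$, the weighted squares of $P_3$ in the first five rows are proportional to $(5,1,1,5)$, $(25,49,16,16,49,25)$, $(3,2,2,3)$, $(3,2,2,3)$ and $(1,9,9,1)$. The second list is on $0\le s\le5$ and the others are on $1\le s\le4$. The remaining types vanish at $s=4$. This gives the last column.

Drop the term in $\tau^2$, and use $2|\tau X|\|F_{ij}\|\|N_{ij}\|\le X^2\|F_{ij}\|^2/640+640\tau^2\|N_{ij}\|^2$. Since $640\tau^2\|N\|^2\le10\|F\|^2$, we get
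\[
\sum_A\lambda^2(F+\tau N)^2\ \ge\ \sum_{i,j}\big(B_{ij}-X_{ij}^2/640-10\big)\|F_{ij}\|^2 .
\]
In the order of the table, the coefficients are at least $267,304,160,170,40,66,31,47$.

The term subtracted in \eqref{eq:S} equals $420\|y\|^2+3360\sum_{|H\cap A_0|=4}y(H)^2$. Substitute $y(H)=\varphi^{(6)}(H)/8$, and enlarge the sum to all six-sets with $s=4$. As $\|\varphi_{ij}^{(6)}\|^2=\frac43\|F_{ij}\|^2$, this term is at most
\[
\sum_{i,j}(1.75+70\mu_{ij})\|F_{ij}\|^2 .
\]
These coefficients are at most $31,\,21,\,22.75,\,22.75,\,5.25,\,1.75,\,1.75,\,1.75$. Each is strictly less than $0.145$ times the corresponding coefficient above. So $S_\tau$ is positive definite on $Y_0^\perp$.

\paragraph{Part 2: $y\in Y_0$.} We compute $N$ from the standard description of the design relative to $H_0$ \cite{cvl}.
\begin{itemize}
\item There are $45$ hexads $(H_0\setminus U)\cup D$, where the pairs $U\subset H_0$ and $D\subset H_0^c$ are called incident. The three pairs incident with a given pair partition the opposite side. The value of $y$ is $y_1$ if $\infty\in U$ and $y_2$ otherwise. The $45$ complements have the opposite values.
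\item The ten bisections of $H_0$ are matched with those of $H_0^c$, and unions of halves of matched bisections give $40$ hexads. The value is $-y_3$ if the hexad contains $\infty$ and $y_3$ otherwise.
\item The four hexads through any four-set partition the other eight points.
\end{itemize}
To find $N(A)$, list the three hexads other than $H_A$ through each four-subset of $A$. For example, let $A$ consist of $H_0\setminus U$ and one point of $H_0^c$, where $\infty\in U$. The subset $H_0\setminus U$ contributes $y_0+2y_1$, and each of the other four contributes $y_1+y_2+y_3$. So $N(A)=2a-4b$.

Each row below lists the six five-subsets of one hexad, as multiplicity $\times\,(s;N)$.
\begin{center}\small
\begin{tabular}{rcl}\toprule
$y(H)$&hexads&five-subsets of $H$\\\midrule
$y_0$&1&$(5;30b),\quad 5\times(4;-12a-6b)$\\
$-y_0$&1&$6\times(0;10a)$\\
$y_1$&15&$2\times(4;2a-4b),\quad 4\times(3;-a-b)$\\
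$-y_1$&15&$(0;-4a-2b),\quad(1;-4a-2b),\quad4\times(1;2a+4b)$\\
$y_2$&30&$2\times(3;4a+2b),\quad(3;-2a-4b),\quad(2;4a+14b),\quad2\times(2;-2a-4b)$\\
$-y_2$&30&$2\times(1;-3a+b),\quad4\times(2;-2b)$\\
$y_3$&20&$3\times(3;-2a+6b),\quad3\times(2;4a)$\\
$-y_3$&20&$2\times(1;3a-3b),\quad(2;6a+6b),\quad3\times(2;-6a-6b)$\\\bottomrule
\end{tabular}
\end{center}
As checks, each row sums to $2\nu_4(H)=-6y(H)$, and the table gives $\|N\|^2=60\|y\|^2$. Substituting into \eqref{eq:S}, the matrix of its right side in the coordinates $(a,b)$ is $720$ times
\[
K\left[\begin{pmatrix}19731&4581\\4581&9387\end{pmatrix}
+\tau\begin{pmatrix}-6048&2592\\2592&864\end{pmatrix}
+\tau^2\begin{pmatrix}1908.5&223.5\\223.5&2914.5\end{pmatrix}\right]
-\begin{pmatrix}1487.5&52.5\\52.5&437.5\end{pmatrix}.
\]
Drop the positive semidefinite term in $\tau^2$. For $|\tau|\le1/4$, the diagonal entries exceed $1150$ and $890$, and the off-diagonal entry has absolute value less than $720$. So the matrix is positive definite.

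\paragraph{Part 3: the signs.} By invariance, $\mathcal E'(\tau)=4c_0S_\tau(x,\partial_\tau x)$, where $x=\frac{p_0}{36}(12-3\tau,\,5\tau)$ in the coordinates $(a,b)$. Applying the matrix above to $(1,0)$ and $(-3,5)$ at $\tau=0$ gives $4200-36288K<0$. Applying it to $(9,1)$ and $(-3,5)$ at $\tau=1/4$ gives $35770-226003.125K>0$.
\end{proof}

\subsection{The symmetric flow reaches the trap}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
In the variables $(c,z,x)$, the symmetric flow is smooth in $\eta^2$. At $\eta=0$ it is
\begin{equation}\label{eq:zero}
\dot c=4cR_0(z),\qquad \dot z=4\big(R_0(z^3,\cdot)-R_0(z)z\big),\qquad \dot x=4\big(R_1(z^3,\cdot)-R_0(z)x\big).
\end{equation}
The point $c=0$, $z=f$, $x=M(f^3,\cdot)/T_h(f)$ is a hyperbolic saddle with one unstable direction, and it has $q=0$. On its unstable trajectory $z=f$ and $c$ grows logistically to $c_0$. By \eqref{eq:R1}, $q$ stays zero and $p\to p_0$.

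For small $\eta$, the saddle persists and defines $(0,\theta^\circ)$. Its unstable trajectory depends continuously on $\eta$ over bounded times. So it reaches a state in which $u=\|z-f\|+|c-c_0|$, $v=|p-p_0|$ and $|q|$ are as small as we wish.

Near this state, the corrections to \eqref{eq:zero} are $O(\eta^2(u+v)+\eta^4)$ in the first two equations and $O(\eta^2)$ in the third. To see this, use $\|R_1\|=O(u+v)$ and
\[
R\big((z,\eta x)^3,\cdot\big)=\Big(R_0(z^3,\cdot)+O(\eta^2\|R_1\|+\eta^4),\ \ \eta R_1(z^3,\cdot)+O(\eta^3)\Big).
\]
By Section~\ref{sec:base}, $(c_0,f)$ is linearly stable for the first two equations. Measuring $u$ in an adapted norm, there is $\beta_0>0$ such that, while $q$ is bounded,
\[
\dot u\le-\beta_0u+O(\eta^2v+\eta^4),\qquad \dot v\le-\beta_0v+O(u+\eta^2),\qquad |\dot q|=O(u+\eta^2).
\]
Thus $u+\eta v$ decays exponentially to $O(\eta^3)$, and then $u$ decays to $O(\eta^4)$. This takes time $O(\log(1/\eta))$, during which $\tau=q/p_0$ stays as close to $0$ as we wish.

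From then on, while $|\tau|\le1/4$, we have $u=O(\eta^4)$ and $v=O(\eta^2)$. Since $\|R_0\|^2$ is stationary at $(c_0,f)$, equation \eqref{eq:Rk} gives
\[
\|R\|^2=\|T_h-c_0T_f\|^2+6\eta^4\big(\mathcal E(\tau)+O(\eta^2)\big).
\]
The loss is nonincreasing. As $\mathcal E'(1/4)>0$, for small $\eta$ the variable $\tau$ cannot cross upwards a fixed short interval ending at $1/4$. As $\mathcal E'(0)<0$, it cannot cross downwards a fixed short interval just below $0$. So $|\tau|\le1/4$ forever. By (F1) the trajectory converges to a critical point $(c^\star,\theta^\star)$, which proves (b).

At the limit $R((\theta^\star)^3,\cdot)=0$. On $f^\perp\oplus Y$, which is a complement of $\theta^\star$, the form $R((z,\eta x)^2,\cdot,\cdot)$ has blocks
\[
\begin{pmatrix}(T_h-c_0T_f)(f^2,\cdot,\cdot)+O(\eta^4)&O(\eta^3)\\ O(\eta^3)&-\eta^2S_\tau+O(\eta^4)\end{pmatrix}.
\]
This is negative definite by Section~\ref{sec:base} and Lemma~\ref{lem:over}, which proves (c).

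Finally, as $\eta\to0$ the tensor $Q$ tends to $T_h$ extended by zero. That tensor has a nondegenerate maximum at $(f,0)$, and both $\theta^\circ$ and $\theta^\star$ tend to this point. This proves (a).
\end{proof}

\section{Proofs for Alignment}\label{app:max}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Call a critical point with negative semidefinite Hessian \emph{stable}. A critical point with positive value lies in the span of the components, so we work in $V_G\oplus V'$.

\paragraph{Part 1: the guide.} Let $\theta$ be stable for $G$, with value $\ell>0$. Then $\theta\in V_G$. Each nonzero block of $\theta$ is an eigenvector of $G(\theta^2,\cdot,\cdot)$ with eigenvalue $\ell$. Stability allows only one eigenvalue above $\ell/3$, so $\theta$ lies in a single block $A$. With $y_i=\ip{g_{A,i}}\theta$, criticality says
\[
\ell y_i-(1-\rho)y_i^3=\rho\sum_jy_j^3 .
\]
The Gram matrix of the block is at least $(1-\rho)I$. So the ordered eigenvalues of $G(\theta^2,\cdot,\cdot)$ dominate the ordered numbers $(1-\rho)y_i^2$, and at most one index has $3(1-\rho)y_i^2>\ell$. The other $y_i$ lie in an interval on which the left side above is strictly increasing. They are therefore equal, and $\theta\in\operatorname{span}(e_A,g_{A,i})$ for some $i$.

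On the unit circle of this plane, $G$ has at most four critical points up to sign, counted with multiplicity. One is $e_A$, with value $5\gamma^2$ and full Hessian at most $(12\gamma^2-20\gamma^2)I$. Another lies within $O(n^{-2})$ of $g_{A,i}$, with value $1+O(n^{-3})$ and full Hessian $-4I+O(1/n)$. This is because, within distance $1/n$ of $g_{A,i}$, the other terms have total gradient $O(n^{-2})$ and Hessian $O(1/n)$. It lies in the plane by symmetry. The remaining two critical points are simple minima on the circle. So the stable points of $G$ with positive value are exactly these nondegenerate maxima.

\paragraph{Part 2: the perturbation.} As $\eps\to0$, stable points of $T^*$ accumulate only at stable points of $G$. Each nondegenerate maximum continues uniquely. It remains to exclude stable points $\theta=(v,v')$ with $v\to0$. In this part constants may depend on $n$.

Let $\ell=T^*(\theta)$. The $V'$ part of the critical point equation gives $\ell=O(\eps)$. If $v\ne0$, test the Hessian on the tangent projection of $v/\|v\|$. This gives $G(v)/\|v\|^2\le4\ell/3$. Since $G$ is positive definite on $V_G$, we get $\|v\|^2=O(\eps)$. The $V_G$ part of the equation now reads
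\[
\eps\,\omega\sum_AQ\big((\pi\theta)^3,\theta_A^\star\big)e_A=\ell v-G(v^3,\cdot)=O(\eps^{3/2}).
\]
But $\pi\theta$ is bounded away from zero, $Q$ is positive definite, and the $\theta_A^\star$ span $\R^{66}$. So the left side has norm at least a positive constant times $\eps$, a contradiction.
\end{proof}

\section{Proofs for the Reference Flow}\label{app:ref}

We omit bars in this appendix. Let $V_0=\operatorname{span}\{e_A\}\oplus V'$. It contains the range of $\pi^\top$, which we identify with the space of the core. The reference flow keeps the symmetry $\Gamma\times S_n$. So its late components form a symmetric state $T_{\rm late}$ in $V_0$, whose direction we call $\psi$. Write
\[
R=D+E,\qquad D=G-T_{\rm early},\qquad E=\eps\,Q\circ\pi-T_{\rm late},
\]
and let $D_0$ be the restriction of $D$ to $V_0$. The tensor $E$ is supported on $V_0$. Neither $V_0$ nor $Q\circ\pi$ depends on $n$.

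\subsection{Preliminaries}

Suppose that $\|\theta_\alpha-g_\alpha\|\le1/n$ and $c_\alpha\le2$ for all early components, and that $\|E\|=O(\eps)$. Directions with different indices $\alpha$ then have inner products $O(1/n)$. In the equation for $\alpha$, the other $O(n)$ indices contribute a force $O(n^{-2})$, with derivatives of total size $O(1/n)$. The term $g_\alpha^{\otimes4}$ restores the direction at rate $4+o(1)$. So for large $n$ and small $\eps$ these bounds are preserved, and
\begin{equation}\label{eq:logistic}
\dot c_\alpha=4c_\alpha\big(1-c_\alpha+O(n^{-2})\big).
\end{equation}

Put $\Delta=\max_\alpha\max\{\|\theta_\alpha-g_\alpha\|,|c_\alpha-1|\}$. The same count shows that, on $\{\Delta\le1/n\}$,
\begin{equation}\label{eq:jac}
\text{the Jacobian of the early equations in the early variables is }-4I+O(1/n)
\end{equation}
in this maximum norm. Early directions have projections of size $O(\gamma)$ onto $V_0$. Hence $E$ exerts a force $O(\gamma^3\|E\|)$ on them, with derivative $O(\gamma^2\|E\|)$. Since $D=0$ when $\Delta=0$, and $n\gamma^2=5$, we obtain
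\begin{equation}\label{eq:slave}
\dot\Delta\le-3\Delta+O(\eps\gamma^3),\qquad \|D_0\|=O(n\gamma^3\Delta)=O(\gamma\Delta).
\end{equation}
Similarly, the Hessian of $D$ has operator norm $O(\Delta)$ at an early direction and $O(n\gamma\Delta)$ at a point of $V_0$. Once $\Delta=O(\eps\gamma^3)$, we therefore have
\begin{equation}\label{eq:small}
\|D_0\|=O(\eps/n^2),\qquad \|\nabla^2D(\psi)\|_{\rm op}=O(\eps/n),\qquad \|\nabla^2R(\theta_\alpha)\|_{\rm op}=O(\eps/n).
\end{equation}

The trap of the core is not strict in the larger space $V_0$. The next lemma replaces strictness.

\begin{lemma}\label{lem:rigid}
Let $D'$ be a $\Gamma$-invariant tensor on $V_0$. Consider a symmetric critical point for the target $Q\circ\pi+D'$, in a sufficiently small fixed neighborhood of $(c^\star,\theta^\star)$. Its tensor satisfies $\|T-Q^\star\circ\pi\|=O(\|D'\|)$. If $D'=0$, the point is $(c^\star,\theta^\star)$.
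\end{lemma}
\begin{proof}
Write $T=\E_A(v_A+v_A')^{\otimes4}$, with $v$ in the space of the core and $v'$ orthogonal to it. Let $T^{(k)}$ be the part of degree $k$ in $v'$. These parts are mutually orthogonal. Stationarity under rescaling of $v'$ gives
\[
\sum_{k\ge1}k\ip{D'-T^{(k)}}{T^{(k)}}=0,
\]
so $\|T^{(k)}\|=O(\|D'\|)$ for $k\ge1$. Stationarity in $v$ then says that the symmetric loss for $Q$ has gradient $O(\|D'\|)$ at $v$. That loss has a nondegenerate minimum at the trap, so $v$ is within $O(\|D'\|)$ of it. If $D'=0$, then $T^{(4)}=0$, which forces $v'=0$.
\end{proof}

By (F1) and Lemma~\ref{lem:rigid}, $(c^\star,\theta^\star)$ is asymptotically stable for the symmetric flow of $Q\circ\pi$ in $V_0$. Its open basin contains the unstable trajectory of $(0,\theta^\circ)$. That saddle is hyperbolic in $V_0$, and its local stable manifold is $\{c=0\}$. Hence, for some $\varrho'>0$, the basin contains every state with $0<c\le\varrho'$ and $\|\theta-\theta^\circ\|\le\varrho'$. Shrink $\varrho'$ so that $Q\circ\pi$ is positive and has negative definite Hessian on this cap, and fix $\varrho\ll\varrho'$. Both constants depend only on the core.

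\subsection{Proof of Lemma~\ref{lem:ref}}

\paragraph{Phase 1.} This phase ends when the early masses reach $n^{-4}$. Until then the total mass is $O(n^{-3})$. The Hessian of $G$ at $e_A$ is at most $-40I/n$, and it is $O(1)$-Lipschitz because the Gram matrix has norm $5$. So for small $\eps$, late directions stay within $O(n^{-2})$ of $e_A$. There $R=25/n+O(n^{-2})$ and its Hessian is at most $-20I/n$. At early directions, $R=1+O(n^{-2})$ and the Hessian is $-4I+O(1/n)$.

Thus all components are waiting. For small $\delta$, the phase lasts between $0.4\log(1/\delta)$ and $\log(1/\delta)$. At its end the late masses are less than $\delta$.

\paragraph{Phase 2.} The late masses remain $o(1)$ as $\delta\to0$ over any bounded time. By \eqref{eq:logistic}, $\Delta\le1/n$ after time $O(\log n)$. During that time $\|D_0\|=O(n\gamma^4)=O(1/n)$. Afterwards, \eqref{eq:slave} makes $\Delta$ decay exponentially to $O(\eps\gamma^3)$. So $\|D_0\|$ is bounded by $O(\eps/n^2)$ plus a function with integral $O(n^{-1}\log n)$.

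By Gr\"onwall's inequality, over a time $O(1/\eps)$ the direction $\psi$ follows the power flow of $\eps\,Q\circ\pi$ from $e_{A_0}$, up to an error $O(n^{-1}\log n)$. Along this power flow, $\|\pi\psi\|$ increases to $1$, and the direction of $\pi\psi$ follows the power flow of $Q$ after a time change. Since $\pi e_{A_0}=\omega\theta^\star$, Proposition~\ref{prop:core}(a) shows that the limit is $\theta^\circ$. We end the phase after a fixed time of order $1/\eps$, at which $\|\psi-\theta^\circ\|\le\varrho'/2$ and $\Delta=O(\eps\gamma^3)$.

\paragraph{Phase 3.} This phase ends when the total late mass reaches $\varrho\eps$. By \eqref{eq:slave}, the bounds \eqref{eq:small} hold throughout. At $\psi$, the value, gradient and Hessian of $R/\eps$ differ from those of $Q\circ\pi$ by $O(\varrho+1/n)$. So $\psi$ stays in the cap, the late components are waiting, and their masses grow at a rate at least a constant times $\eps$. The phase lasts $O(\eps^{-1}\log(1/\delta))$. The claims about early components follow from \eqref{eq:slave} and \eqref{eq:small}.

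\paragraph{Phase 4.} Measure late mass in units of $\eps$ and time in units of $1/\eps$. As long as this mass is bounded, \eqref{eq:small} shows that the late state follows the symmetric flow of $Q\circ\pi$, with a perturbation $O(n^{-2})$ of the vector field. It starts in a fixed compact subset of the basin of $(c^\star,\theta^\star)$. By asymptotic stability, for large $n$ it stays bounded, enters the neighborhood in Lemma~\ref{lem:rigid}, and remains there. By (F1) the whole reference flow converges.

We identify the limit exactly. Put $E'=\eps\,Q^\star\circ\pi-T_{\rm late}$, so that $E=\eps R^\star\circ\pi+E'$. The first summand exerts no force at $g_\alpha$. So at equilibrium \eqref{eq:jac} gives $\Delta=O(\gamma^3\|E'\|)$, and hence $\|D_0\|=O(\gamma^4\|E'\|)$. Lemma~\ref{lem:rigid} with $D'=D_0/\eps$ gives $\|E'\|=O(\|D_0\|)$. For large $n$ these bounds force $E'=0$, $D_0=0$ and $\Delta=0$. So the limit is $W^\flat$.

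This argument applies to all symmetric states with late mass $\varrho\eps$, $\|\psi-\theta^\circ\|\le\varrho'$ and the above bound on $\Delta$. They form a compact set independent of $\delta,k_1,k_2$. By compactness and the Lyapunov stability of $W^\flat$, all of them lie in $\mathcal N$ after a common time $\Lambda$. \qed

\section{Proofs for Theorems~\ref{thm:main} and~\ref{thm:open}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a ball around $W^\flat$, at width $792(n+1)$, on which Lemma~\ref{lem:trap} applies. Let $\mathcal N$ be the concentric ball of half the radius. Let $\zeta>0$ be a small constant, to be chosen independently of $m$ and $\delta$.

\paragraph{Step 1: the good event.} By (F1), (F2) and Lemma~\ref{lem:max}, the power flow $\theta(t)$ of $T^*$ from almost every point converges, up to sign, to one of the maxima $\nu$ in that lemma. The convergence is exponential, so
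\[
\kappa(\theta(0))=\exp\Big(4\int_0^\infty\big(T^*(\theta(t))-T^*(\nu)\big)\,dt\Big)\in(0,1].
\]
Let cluster $\nu$ consist of the components whose power flow tends to $\pm\nu$. Changing signs of columns, which does not affect $T$, we may assume that the sign is $+$. Let $\kappa_\nu>0$ be the expectation of $\kappa$ times the indicator of this event. By symmetry it takes one value on early maxima and one on late maxima. By Hoeffding's inequality, with probability at least $1-c_1e^{-c_2m}$,
\[
\Big|\sum_{j\in\nu}\kappa(\theta_j(0))-m\kappa_\nu\Big|\le\zeta m\kappa_\nu\qquad\text{for every }\nu .
\]
Fix initial directions with this property.

Choose a large time $t_0$, which may depend on these directions. Start the reference flow at $t_0$ with masses $\bar c_\nu=\delta^2m\kappa_\nu e^{4T^*(\nu)t_0}$. Let $c_\nu$ be the total mass of cluster $\nu$ in the true flow, and put
\[
d_\nu=\max_{j\in\nu}\operatorname{dist}(\theta_j,\bar\theta_\nu),\qquad l_\nu=|\log(c_\nu/\bar c_\nu)| .
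\]
On $[0,t_0]$ the model tensor tends to zero with $\delta$. So for large $t_0$ and then small $\delta$, we have $d_\nu+l_\nu\le3\zeta$ at time $t_0$.

\paragraph{Step 2: the errors stay small.} We claim that $d_\nu+l_\nu\le\Lambda\zeta+o(1)$ throughout the four phases, where $o(1)$ refers to $\delta\to0$. We argue up to the first time that an error reaches a small threshold independent of $m$ and $\delta$. For small $\zeta$, the resulting bound shows that this time does not occur. Below the threshold,
\begin{equation}\label{eq:RR}
\|R-\bar R\|\le\Lambda\sum_\nu\bar c_\nu(d_\nu+l_\nu).
\end{equation}
The derivative of $\log c_\nu$ is a weighted average of the numbers $4R(\theta_j)$. So for a waiting cluster, \eqref{eq:polar} gives
\[
\dot d_\nu\le-\tfrac\beta2d_\nu+\Lambda\|R-\bar R\|,\qquad \dot l_\nu\le\Lambda\big(d_\nu+\|R-\bar R\|\big).
\]
Let $\Phi=\sum(l_\nu+2\Lambda\beta^{-1}d_\nu)$ and $\bar M=\sum\bar c_\nu$, where the sums run over all clusters in Phase 1 and over late clusters in Phase 3. After enlarging the constant, $\dot\Phi\le\Lambda\|R-\bar R\|$. Waiting masses are bounded and grow at rate at least $4\beta$, so $\int\bar M\,dt\le\Lambda$ over either phase.

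In Phase 1, \eqref{eq:RR} gives $\dot\Phi\le\Lambda\bar M\Phi$, so the errors grow by a bounded factor. The same holds in Phases 2 and 4, by Gr\"onwall's inequality over a bounded time.

For Phase 3, let $\sigma$ be the largest diameter of an early cluster. All directions follow the same vector field, so the growth of $\sigma$ is governed by the Hessian of $R$. We take the threshold so small that this Hessian is within $\eps/n$ of its reference value. By Lemma~\ref{lem:ref}, $\sigma$ contracts at rate at least $3$ in Phase 1, grows by a bounded factor in Phase 2, and grows at rate $O(\eps/n)$ in Phase 3. Thus, throughout Phase 3,
\[
\sigma\le\Lambda\,\delta^{1.2-O(1/n)}\le\delta,\qquad\text{and so}\qquad\int\sigma\,dt=o(1).
\]
Represent each early cluster by its total mass and the direction of one member. These variables obey the equations for one component per cluster, up to an error $\Lambda\sigma$. Let $\Psi$ be their distance from the reference variables in the norm of \eqref{eq:jac}. Then
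\[
\dot\Psi\le-3\Psi+\Lambda(\bar M\Phi+\sigma),\qquad \dot\Phi\le\Lambda(\bar M\Phi+\Psi+\sigma).
\]
The function $\Phi+\Lambda\Psi$ therefore has derivative at most $(\Lambda+\Lambda^2)(\bar M\Phi+\sigma)$. It grows by a bounded factor, up to an additive $o(1)$. This proves the claim.

Choose $\zeta$ so that the final error is less than half the radius of $\mathcal N$. No constant used in this choice depends on $m$.

\paragraph{Step 3: convergence.} The diameter of a waiting cluster contracts at rate at least $\beta/2$. Together with the bounds on $\sigma$, this shows that every cluster has diameter $o(1)$ at the end of Phase 4. It also shows that the time integral of each diameter is bounded as $\delta\to0$. By \eqref{eq:polar}, the mass ratios within each cluster are then bounded as well.

Suppose that the conclusion of the theorem fails along a sequence $\delta_k\to0$. Along a subsequence, the states at the end of Phase 4 converge to a matrix $W^\infty$. It has nonzero columns and one direction per cluster. Merging each cluster gives a point in our ball around $W^\flat$. So the flow from $W^\infty$ converges to a trap $W'$ of width $m$ with tensor $T^\flat$.

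Now apply Lemma~\ref{lem:trap} to $W'$. By continuous dependence over a finite time, the flows with large $k$ in the subsequence enter the neighborhood of $W'$ given by that lemma. They therefore converge to traps with tensor $T^\flat$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Let $\Omega$ be a union of small closed caps around the $\theta_A^\star$, on which $R^\star$ has negative definite Hessian. Let $\mathcal K$ be the convex cone generated by $\{\theta^{\otimes4}:\theta\in\Omega\}$. It is closed, because its generators form a compact subset of an affine hyperplane that misses the origin. Since $R^\star\le0$ on $\Omega$ and $\ip{R^\star}{Q^\star}=0$, the projection of $Q$ onto $\mathcal K$ is $Q^\star$.

Let $Q'$ be any symmetric tensor close to $Q$, let $T'$ be its projection onto $\mathcal K$, and let $R'=Q'-T'$. Then $R'\le0$ on $\Omega$ and $\ip{R'}{T'}=0$. Projection is continuous, so $R'$ is close to $R^\star$. In particular $R'\ne0$, and on each cap $R'$ has a unique maximizer, which is interior and nondegenerate.

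Every direction used by $T'$ is a zero of $R'$ in $\Omega$, and hence is one of these maximizers. So $T'$ gives a strict trap for $Q'$ with at most $792$ components. Duplicating components gives every larger width. This applies to all bases near the suitably scaled components of $Q$.
\end{proof}

\end{document}
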